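\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Tight memory--query trade-off for quantum estimation of Shannon entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many queries to a quantum probability oracle are needed to estimate the Shannon entropy of a distribution on $n$ symbols to additive error $\epsilon$ with $S$ qubits of memory. For every $S$ above a polylogarithmic threshold, the answer is
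$\tilde\Theta\big(\frac{\sqrt n}{\epsilon\sqrt S}+\sqrt{\frac n\epsilon}+\frac1\epsilon\big)$.
The rate $\sqrt n/\epsilon$, which Shin and Jeong stated to be optimal for all algorithms, is therefore optimal for polylogarithmic memory but not in general. Our algorithm lets many entangled estimators share their queries. Our lower bound holds for arbitrary algorithms, including those with intermediate measurements and resets. It rests on a random one-parameter family of oracles along which the entropy varies quickly, while the state of a small memory can only vary slowly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\begin{table}[b]
\caption{\textbf{Query bounds for estimating the Shannon entropy with a quantum probability oracle.}}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference} & \textbf{Complexity} & \textbf{Type} & \textbf{Method}\\
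\midrule
\textbf{This paper} & $\tO\big(\frac{\sqrt n}{\epsilon\sqrt S}+\sqrt{n/\epsilon}+1/\epsilon\big)$ & Upper bound, $S$ qubits & Shared queries and QSVT\\
Refs.~\cite{SJ,CGLWW} & $\tO(\sqrt n/\epsilon)$ & Upper bound & Separation of scales and QSVT\\
Ref.~\cite{GL} & $\tO(\sqrt n/\epsilon^{1.5})$ & Upper bound & QSVT\\
Ref.~\cite{LW} & $\tO(\sqrt n/\epsilon^{2})$ & Upper bound & Quantum mean estimation\\
\midrule
\textbf{This paper} & $\tilde\Omega\big(\frac{\sqrt n}{\epsilon\sqrt S}+\sqrt{n/\epsilon}+1/\epsilon\big)$ & Lower bound, $S$ qubits & Analytic continuation of channels\\
Refs.~\cite{CWZ,WY} & $\tilde\Omega(\sqrt{n/\epsilon}+1/\epsilon)$ & Lower bound & Sample-to-query lifting\\
Ref.~\cite{BKT} & $\tilde\Omega(\sqrt n)$ & Lower bound & Dual polynomials\\
\bottomrule
\end{tabular}
\end{table}

The Shannon entropy measures how unpredictable a random source is, and estimating it from observations is a basic task in statistics, information theory and physics. A quantum computer that can run the source coherently needs fewer runs than a classical observer. Qubits are scarce, however, so it matters how the number of runs depends on the size of the computer. In this work we determine this dependence in the standard model of coherent access.

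\begin{definition}[Quantum probability oracle]\label{def:oracle}
A unitary $O_p$ on $\mathbb C^n\otimes\mathbb C^d$ is a quantum probability oracle for a distribution $p$ on $[n]$ if
\begin{equation}\label{eq:oracle}
O_p\ket0=\sum_{i=1}^n\sqrt{p_i}\,\ket i\ket{\psi_i}
\end{equation}
for some unit vectors $\ket{\psi_i}$, called garbage states.
\end{definition}

Ref.~\cite{SJ} requires the garbage states to be orthogonal. Our algorithm does not need this and our hard instances satisfy it, so the results hold under either convention. We use natural logarithms and write
\begin{equation}
H(p)=-\sum_{i=1}^np_i\ln p_i .
\end{equation}

Classically, estimating $H(p)$ to additive error $\epsilon$ takes $\Theta\big(\frac{n}{\epsilon\ln n}+\frac{\ln^2n}{\epsilon^2}\big)$ samples~\cite{WY,JVHW}. Li and Wu~\cite{LW} gave a quantum algorithm with $\tO(\sqrt n/\epsilon^2)$ queries. Gily\'en and Li~\cite{GL} reduced this to $\tO(\sqrt n/\epsilon^{1.5})$ by quantum singular value transformation (QSVT). Building on Ref.~\cite{WZL}, Shin and Jeong~\cite{SJ} treated each scale of probabilities separately and reached $\tO(\sqrt n/\epsilon)$ with polylogarithmically many qubits. The multi-level framework of Chen \emph{et al.}~\cite{CGLWW} gives the same rate. For Tsallis entropies of order between $1/2$ and $1$, Gao, Xiong and Li~\cite{GXL} improved on that framework at high precision by first storing an estimate of every $p_i$.

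As for lower bounds, Bun, Kothari and Thaler~\cite{BKT} proved $\tilde\Omega(\sqrt n)$ for constant $\epsilon$, and sample-to-query lifting~\cite{CWZ} turns the classical bound into $\tilde\Omega(\sqrt{n/\epsilon}+1/\epsilon)$. The main theorem of Ref.~\cite{SJ} states that the complexity is $\tilde\Theta(\sqrt n/\epsilon)$, but the proof of its lower bound has a gap, which we describe in Section~\ref{sec:lower}. Entropy estimation with limited memory has been studied for classical samples~\cite{ABIS,Stream} and for quantum algorithms that read a classical stream~\cite{Feng}. We know of no earlier memory-dependent lower bound for it in the model of Definition~\ref{def:oracle}.

\begin{definition}[Algorithm with $S$ qubits]\label{def:memory}
The memory consists of $S$ qubits. It contains a query register and a control register with basis $\ket b$, $b\in\{0,1,-1\}$. A query applies $O_p^{\,b}$ to the query register. Starting from a fixed state, the algorithm alternates $T$ queries with arbitrary quantum channels on the memory, and ends with a measurement. The channels and the measurement are independent of the oracle. They may depend on the time step and on a random seed, neither of which is charged to the memory.
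\end{definition}

Intermediate measurements and resets are thus allowed, and stored measurement outcomes count toward $S$. Throughout, tildes hide powers of $\Lambda=\ln(nd/\epsilon)$.

\begin{theorem}[Main Theorem]\label{thm:main}
There are constants $C_0,\epsilon_0>0$ such that the following holds for all $d\ge n\ge2$, $0<\epsilon\le\epsilon_0$ and $S\ge C_0\Lambda^2$. The number of queries that is necessary and sufficient for an algorithm with $S$ qubits to estimate $H(p)$ within $\epsilon$, with probability at least $2/3$ for every oracle, is
\begin{equation}\label{eq:main}
\tilde\Theta\left(\frac{\sqrt n}{\epsilon\sqrt S}+\sqrt{\frac n\epsilon}+\frac1\epsilon\right)
=\tilde\Theta\left(\frac1\epsilon\sqrt{\frac{n}{\min\{S,\,1/\epsilon,\,n\}}}\right).
\end{equation}
\end{theorem}

In other words, $T^2S=\tilde\Theta(n/\epsilon^2)$ until $S$ reaches $\min\{n,1/\epsilon\}$, and further memory saves at most logarithmic factors. For example, at $\epsilon=1/n$ the complexity is $\tilde\Theta(n^{3/2}/\sqrt S)$ for $S\le n$. The rate of Ref.~\cite{SJ} is the small-memory end of this curve. It is beaten by a polynomial factor whenever $S$ and $1/\epsilon$ are both at least a power of $n$. Table~\ref{tab:summary} compares the bounds.

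The main contribution is the lower bound. Quantum time--space trade-offs are usually proved for problems with long outputs. Following Borodin and Cook~\cite{BC}, one cuts the computation into segments and shows that each segment produces little output~\cite{KSW,HM}. Trade-offs for short outputs have appeared only recently, for oracles that evaluate a classical function~\cite{HHL,GJX,MZ,Coll}. We also cut the computation into segments, but we bound a different quantity: the derivative of each segment, as a channel, along a random curve of oracles. A segment of $\sqrt{nS}$ queries has derivative $\cO(S)$, whatever its input state knows about the oracle. To estimate the entropy, these derivatives must add up to $\tilde\Omega(1/\epsilon)$.

Section~\ref{sec:prelim} collects the standard subroutines. Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion} lists open problems. Deferred proofs are in the Appendix.

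\section{Preliminaries}\label{sec:prelim}

\subsection{Amplitude and phase estimation}

\begin{lemma}[Refs.~\cite{BHMT,CEMM}]\label{lem:estimation}
Let $0<\xi\le1$. Each of the following quantities can be estimated within $\xi$, with probability at least $8/\pi^2$, using $\cO(\ln(2/\xi))$ extra qubits.
\begin{enumerate}
\item[(a)] The acceptance probability of a unitary circuit, from $\cO(1/\xi)$ uses of the circuit and its inverse.
\item[(b)] A phase $\varphi\in[-1,1]$, from one use of the gate $\mathrm{diag}(1,e^{\ii2^a\varphi})$ for each integer $0\le a\le\log_2(1/\xi)+\cO(1)$.
\end{enumerate}
\end{lemma}

The median of $\cO(\ln(1/\delta))$ runs has failure probability at most $\delta$.

\subsection{Quantum singular value transformation (QSVT)}

A unitary $U$ \emph{block-encodes} $A$ if $A=(\bra0\otimes I)U(\ket0\otimes I)$. A \emph{use} of $U$ may be controlled or inverted. One more qubit and two uses of $U$ give block-encodings of $(A+A^\dagger)/2$ and $(A-A^\dagger)/2\ii$. Below, $0<\eta\le1/4$.

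\begin{lemma}[Ref.~\cite{GSLW}, Corollaries 18 and 60; Ref.~\cite{LC}]\label{lem:qsvt}
The following constructions need $\cO(1)$ extra qubits.
\begin{enumerate}
\item[(a)] Let $P$ be a real polynomial of degree $D$ with $|P|\le1$ on $[-1,1]$. If $P$ is even and $A=\widetilde\Pi U\Pi$ for projectors $\Pi,\widetilde\Pi$, then $\cO(D)$ uses of $U$ block-encode $\Pi P(\sqrt{A^\dagger A})\Pi$. If $P$ is odd and $U$ block-encodes a Hermitian $A$, then $\cO(D)$ uses block-encode $P(A)$.
\item[(b)] If $U$ block-encodes a Hermitian $A$ and $\tau>0$, then $\cO(\tau+\ln(1/\eta))$ uses of $U$ give a unitary that maps every state $\ket0\ket\phi$ to within $\eta$ of $\ket0e^{\ii\tau A}\ket\phi$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Ref.~\cite{GSLW}, Corollary 64 and Lemma 70; Ref.~\cite{SV}]\label{lem:poly}
The following real polynomials exist.
\begin{enumerate}
\item[(a)] For $\beta>0$, an even polynomial of degree $\cO((1+\sqrt\beta)\ln(1/\eta))$ that is within $\eta$ of $e^{-\beta y^2}$ on $[-1,1]$.
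\item[(b)] An odd polynomial of degree $\cO(\ln(1/\eta))$, bounded by $1$ on $[-1,1]$, that is within $\eta$ of $\frac2\pi\arcsin y$ on $[-\frac12,\frac12]$.
\end{enumerate}
\end{lemma}

\section{Upper bound}\label{sec:upper}

Fix a power of two $k$ with $1\le k\le\min\{n,1/\epsilon\}$. We divide the alphabet into about $k$ cells of small mass and give each cell its own group of qubits, called a \emph{processor}. Two savings then combine. First, $\tO(k)$ queries serve all cells at once, although a single cell would need about $\sqrt k$ queries on its own. Second, the processors write their contributions into a common phase, so they divide the work of phase estimation among themselves.

\subsection{Sharing queries among cells}

We begin by splitting the heavy symbols, as in the classical tester of Diakonikolas and Kane~\cite{DK}. Draw $m=k\lceil8\ln(200n^2)\rceil$ samples from $p$, and let $c_i$ be the number of occurrences of $i$. Let $p'$ be the distribution on $n'=n+m$ symbols obtained by splitting each $i$ into $1+c_i$ equally likely symbols. Then
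\begin{equation}\label{eq:split}
H(p)=H(p')-\sum_{i=1}^np_i\ln(1+c_i).
\end{equation}
An oracle $O_{p'}$ costs one query: apply $O_p$ and, controlled on $i$, prepare a uniform superposition of $1+c_i$ labels.

\begin{lemma}\label{lem:cells}
Let $\ell=3m/k+2=\cO(\ln n)$. For each power of two $1\le\kappa\le k$, the samples determine a partition of the alphabet of $p'$ into $K=\kappa\ell$ possibly empty cells $\cC_1,\dots,\cC_K$, each of size at most $2n/\kappa$. With probability at least $0.99$, for all $\kappa$, every cell has mass at most $1/\kappa$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cells}.
\end{proof}

Fix such a partition, and let $\ket{\chi_j}$ be the unnormalized component of $O_{p'}\ket0$ whose symbol lies in $\cC_j$. Processor $j$ has a register $R_j$, which is a copy of the space of $O_{p'}$ with two extra basis states $\ket\perp$ and $\ket\star$. On $R_j$ define
\begin{equation}
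X_j=\ket{\chi_j}\bra\perp+\ket\perp\bra{\chi_j},\qquad U_j=e^{\ii\sqrt\kappa X_j/2}.
\end{equation}
A \emph{round} applies $\bigotimes_jU_j^{\,b_j}$, where $b_j\in\{0,1,-1\}$ is held in a quantum control register of processor $j$. Put $\gamma=\kappa/\pi^2$. Let $p^{(j)}$ be the distribution that gives probability $\gamma p'_i$ to each $i\in\cC_j$ and the remaining probability to a dummy symbol.

\begin{theorem}[Shared queries]\label{thm:share}
Suppose that every cell has mass at most $1/\kappa$.
\begin{enumerate}
\item[(a)] A round can be implemented within error $\eta$ with $\cO(K+\ln(1/\eta))$ queries.
\item[(b)] There are probability oracles $O_j$ for $p^{(j)}$ such that $\cO(\ln(1/\eta))$ rounds let all processors simultaneously make one use of their $O_j$, each within error $\cO(\eta)$.
\end{enumerate}
Both constructions need $\cO(K\Lambda)$ qubits.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:share}.
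\end{proof}

The next lemma adds up the contributions of the processors. It combines the conversion of amplitudes into phases~\cite{GAW} with the entangled readout that Oshio, Wada and Yamamoto~\cite{OWY} used to parallelize amplitude estimation. There the readout saves depth. Together with Theorem~\ref{thm:share}, it saves queries.

\begin{lemma}\label{lem:sum}
Suppose that $D$ rounds let each processor $j$ make one use of a unitary $V_j$ for which $\mu_j=\bra0V_j\ket0$ is real. For $0<\xi\le1$, the sum $\sum_j\mu_j$ can be estimated within $\xi$, with probability at least $3/4$, in $\cO\big(D(1/\xi+\ln^2(2K/\xi))\big)$ rounds.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\subsection{Main algorithm}

As in Refs.~\cite{SJ,CGLWW}, we treat one scale of probabilities at a time. Here the scales come from an integral formula. Let $s_0$ be the largest integer power of two that is at most $\epsilon/8$, and let $s_1$ be the smallest that is at least $8n'/\epsilon$. A \emph{scale} is a power of two $s$ with $s_0\le s<s_1$. There are $J=\cO(\Lambda)$ scales. Define
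\begin{equation}
g_s(x)=\int_s^{2s}e^{-tx}\,\frac{dt}t,\qquad F_s=\sum_ip'_i\,g_s(p'_i).
\end{equation}

\begin{lemma}\label{lem:scales}
We have $\big|H(p')-\sum_s(F_s-g_s(1))\big|\le\epsilon/4$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scales}.
\end{proof}

For $s\le n$, a processor draws its symbol from $p^{(j)}$. For $s>n$, it draws the symbol uniformly, a choice that Ref.~\cite{GXL} also makes for small probabilities. The parameters in the two cases are as follows.
\begin{itemize}
\item If $s\le n$, let $\kappa=k$, $\;G(x)=g_s(x)$, $\;w_i=\gamma p'_i$ and $a_s=\gamma$.
\item If $s>n$, let $\kappa$ be the smallest power of two that is at least $\max\{1,kn/s\}$, so that $\kappa\le k$. With $u=\lfloor2n/\kappa\rfloor$, let $G(x)=sx\,g_s(x)$, $\;w_i=1/u$ and $a_s=s/u$.
\end{itemize}
In both cases $0\le G(x)\le\ln2$ for $x\ge0$, and
\begin{equation}\label{eq:weights}
\sum_{j=1}^K\sum_{i\in\cC_j}w_i\,G(p'_i)=a_sF_s .
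\end{equation}

\begin{algo}[Estimating $H(p)$ with $\cO(k\Lambda^2)$ qubits]\label{alg:main}
\leavevmode
\begin{enumerate}
\item Draw and store $m$ samples. They define $p'$ and the partitions of Lemma~\ref{lem:cells}.
\item By amplitude estimation, compute an estimate $\hat L$ of $\sum_ip_i\ln(1+c_i)$ within $\epsilon/4$.
\item For each scale $s$, take the partition with the value of $\kappa$ given above. Processor $j$ applies QSVT to $O_j$ to build a unitary $V_j$ with $\mu_j\approx\sum_{i\in\cC_j}w_iG(p'_i)$. Estimate $\sum_j\mu_j$ within $\min\{1,a_s\epsilon/(4J)\}$ by Lemma~\ref{lem:sum}, and divide by $a_s$ to obtain $\hat F_s$.
\item Return $\sum_s(\hat F_s-g_s(1))-\hat L$.
\end{enumerate}
\end{algo}

\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg:main} estimates $H(p)$ within $\epsilon$ with probability at least $2/3$. It uses $\cO(k\Lambda^2)$ qubits and $\tO\big(\frac1\epsilon\sqrt{n/k}\big)$ queries.
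\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Lower bound}\label{sec:lower}

For large $k$, Theorem~\ref{thm:upper} contradicts the unrestricted lower bound $\Omega(\sqrt n/\epsilon)$ of Ref.~\cite{SJ}. The argument there composes the bound of Ref.~\cite{BKT} with a Hamming weight problem. This step treats that bound as if it held for an oracle that returns the frequency of a given symbol, whereas it is proved for an oracle that returns the entries of a list. The resulting instances put a known mass $\Theta(\epsilon)$ on $n$ symbols and the rest on one symbol. Amplitude amplification isolates the first part with $\cO(1/\sqrt\epsilon)$ queries, and its entropy is needed only to constant accuracy. These instances therefore take only $\tO(\sqrt{n/\epsilon})$ queries. We use a different family and prove the following.

\begin{theorem}[Lower bound]\label{thm:lower}
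There are constants $c,n_0>0$ such that the following holds for $d\ge n\ge n_0$ and $0<\epsilon\le1/(3\ln^3n)$. If an algorithm with $S$ qubits and $T$ queries estimates $H(p)$ within $\epsilon$ with probability at least $0.6$ for every oracle, then
\begin{equation}\label{eq:lower}
T\ \ge\ c\,\max\left\{\frac{\sqrt n}{\epsilon\sqrt S\,\ln^2n},\ \frac{\sqrt{n/\epsilon}}{\ln n}\right\}.
\end{equation}
\end{theorem}

Let $N=\lfloor(n-1)/2\rfloor$. Choose $2N$ symbols other than the one that occurs in the basis state $\ket0$, and call them $(j,\pm)$ for $j\in[N]$. Fix orthonormal garbage states for them, and write $\ket{j,\pm}$ for a symbol together with its garbage state. Let $\mathbb T$ denote the unit circle.

\begin{definition}[Hard oracles]\label{def:hard}
For $z\in\mathbb T^N$, let
\begin{equation}
\ket{\psi(z)}=\frac1{\sqrt N}\sum_{j=1}^N\left(\frac{1+z_j}2\ket{j,+}+\frac{1-z_j}2\ket{j,-}\right),\qquad
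\ket{w(z)}=\ket0-\ket{\psi(z)},\qquad
O_z=I-\ket{w(z)}\bra{w(z)}.
\end{equation}
\end{definition}

The unit vector $\ket{\psi(z)}$ is orthogonal to $\ket0$. Hence $\|w(z)\|^2=2$, and $O_z=O_z^\dagger$ is the reflection that exchanges $\ket0$ and $\ket{\psi(z)}$. If $z_j=e^{\ii u_j}$, it is a probability oracle for the distribution $p_z(j,\pm)=(1\pm\cos u_j)/(2N)$.

Let $q$ be the smallest even integer with $q\ge\ln(4N)$. Let $\zeta_1,\dots,\zeta_N$ be independent, uniformly random $q$-th roots of unity. We follow the random curve
\begin{equation}
\theta\longmapsto e^{\ii\theta}\zeta=(e^{\ii\theta}\zeta_1,\dots,e^{\ii\theta}\zeta_N).
\end{equation}
The moments of $e^{\ii\theta}\zeta_j$ of order below $q$ do not depend on $\theta$, so this is a form of moment matching~\cite{WY,KMSS}. Unlike in the usual argument, we do not average the state of the algorithm over $\zeta$. All segments query the same oracle, so we need bounds that hold with $\zeta$ fixed.

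An \emph{$L$-query process} $\Phi_z$ is a channel composed of at most $L$ queries to $O_z$ and channels that do not depend on $z$. Its internal memory is unrestricted. For $\nu\in\mathbb Z^N$ we write $z^\nu=\prod_jz_j^{\nu_j}$ and
\begin{equation}
|\nu|_\pm=\sum_j\max\{\pm\nu_j,0\},\qquad |\nu|=|\nu|_++|\nu|_- .
\end{equation}
The output of such a process can have degree of order $L$ in $z$. The first lemma shows that its expectation values are nevertheless concentrated on degrees of order $L^2/N$. The proof uses a progress measure in the style of compressed oracles~\cite{Zhandry,HM}. The point is to track only $|\nu|_-$, which grows slowly, and to recover $|\nu|_+$ by complex conjugation at the end.

\begin{lemma}\label{lem:degree}
Let $\Phi_z$ be an $L$-query process, let $\rho$ be a state, and let $E$ be Hermitian with $\|E\|\le1$. Write $A(z)=\tr[E\,\Phi_z(\rho)]=\sum_\nu c_\nu z^\nu$. Then for every $t\ge1$,
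\begin{equation}
\sum_\nu|c_\nu|^2\,t^{|\nu|}\le\exp(4t^2L^2/N).
\end{equation}
\end{lemma}

\begin{proof}
Purify $\rho$ and dilate all channels. Then $A(z)=\bra\phi U_z^\dagger EU_z\ket\phi$, where $U_z$ is a product of queries and fixed isometries. Since $O_z=O_z^\dagger$, each query is a self-adjoint unitary of the form
\begin{equation}\label{eq:query}
Q=I-BB^\dagger,\qquad B=\ket{w(z)}\otimes\Pi,\qquad\|B\|\le\sqrt2 ,
\end{equation}
where $\Pi$ acts on the remaining registers and projects onto $b\ne0$. Thus $A$ is obtained from the constant unit vector $\ket\phi$ by at most $2L$ queries, interleaved with contractions that do not depend on $z$.

We regard the intermediate vectors as functions $F(z)=\sum_\nu F_\nu z^\nu$ with the $L^2(\mathbb T^N)$ norm, so that $\|F\|^2=\sum_\nu\|F_\nu\|^2$. Let $P_r$ project onto the terms with $|\nu|_-\ge r$. A fixed contraction does not increase $\|P_rF\|$. We bound the effect of a query for $r\ge1$.

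The vector $\ket{w(z)}$ equals a constant vector minus $(2N)^{-1/2}\sum_jz_j\ket{f_j}$, where the vectors $\ket{f_j}=(\ket{j,+}-\ket{j,-})/\sqrt2$ are orthonormal. Multiplication by $z_j$ lowers $|\nu|_-$ by one if $\nu_j<0$, and preserves it otherwise. Hence $P_rB(I-P_r)=0$, and the operator $Y=(I-P_r)BP_r$ is given by
\begin{equation}
YF=-\frac1{\sqrt{2N}}\sum_j\ket{f_j}\otimes\sum_{|\nu|_-=r,\ \nu_j<0}\Pi F_\nu\,z_jz^\nu .
\end{equation}
An index $\nu$ with $|\nu|_-=r$ has at most $r$ negative entries, so $\|YF\|^2\le\frac r{2N}\|F\|^2$. Also $Y=P_{r-1}Y$. Therefore
\begin{equation}
P_rQ(I-P_r)=-P_rB\,P_rB^\dagger(I-P_r)=-P_rB\,Y^\dagger P_{r-1}.
\end{equation}
Since $Q$ is unitary, this gives
\begin{equation}
\|P_rQF\|\le\|P_rF\|+\sqrt{r/N}\;\|P_{r-1}F\| .
\end{equation}
Initially $P_rF=0$ for $r\ge1$, and $\|P_0F\|\le1$ at all times. Induction with Pascal's rule yields
\begin{equation}
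\|P_rA\|^2\le\binom{2L}r^2\frac{r!}{N^r}\le\frac{(4L^2/N)^r}{r!}.
\end{equation}
Multiplying by $t^{2r}$ and summing over $r\ge0$, we obtain $\sum_\nu|c_\nu|^2t^{2|\nu|_-}\le\exp(4t^2L^2/N)$.

The function $A$ is real, so $|c_{-\nu}|=|c_\nu|$, and the same bound holds with $|\nu|_+$. The lemma follows from $t^{|\nu|}\le\frac12(t^{2|\nu|_+}+t^{2|\nu|_-})$.
\end{proof}

We now pass from one expectation value to the whole channel. This costs a factor exponential in $S$, which analytic continuation turns into an additive term. For a linear map on matrices, $\|\cdot\|$ denotes the norm induced by the trace norm. Every channel has norm $1$.

\begin{lemma}\label{lem:slow}
There is a constant $C$ such that every $L$-query process $\Phi_z$ whose input and output have at most $S\ge1$ qubits satisfies
\begin{equation}
\E_\zeta\ \sup_{\theta\in\mathbb R}\left\|\frac{d}{d\theta}\Phi_{e^{\ii\theta}\zeta}\right\|\le C\left(S+\frac{L^2}N\right).
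\end{equation}
\end{lemma}

\begin{proof}
For fixed $\zeta$, the map $\Phi(\theta)=\Phi_{e^{\ii\theta}\zeta}$ is a trigonometric polynomial in $\theta$. We extend it analytically to the strip $\Sigma=\{\theta:|\operatorname{Im}\theta|\le1\}$. Put $\lambda=2e^8L^2/N$.

\emph{Step 1: one expectation value.} For $A$ as in Lemma~\ref{lem:degree}, write
\begin{equation}
A(e^{\ii\theta}\zeta)=\sum_{M\in\mathbb Z}A_Me^{\ii M\theta},\qquad A_M=\sum_{\nu:\ \sum_j\nu_j=M}c_\nu\zeta^\nu .
\end{equation}
The random variable $\zeta^\nu$ depends only on the class of $\nu$ modulo $q\mathbb Z^N$, and distinct classes give orthonormal variables. For $0\le a<q$, convexity and $e^{-q}\le1/(4N)$ give
\begin{equation}
\sum_{l\equiv a\ (\mathrm{mod}\ q)}e^{-|l|}=\frac{e^{-a}+e^{-(q-a)}}{1-e^{-q}}\le\frac{1+e^{-q}}{1-e^{-q}}\le1+\frac1N .
\end{equation}
So the sum of $e^{-|\nu|}$ over any class is at most $(1+1/N)^N\le e$. The Cauchy--Schwarz inequality within each class gives
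\begin{equation}
\E|A_M|^2\le e\sum_{\nu:\ \sum_j\nu_j=M}|c_\nu|^2e^{|\nu|}.
\end{equation}
Since $|M|\le|\nu|$ in this sum, Lemma~\ref{lem:degree} with $t=e^4$ shows that $\sum_Me^{3|M|}\,\E|A_M|^2\le e^{1+2\lambda}$. By Cauchy--Schwarz again,
\begin{equation}\label{eq:strip}
\E\sup_{\theta\in\Sigma}\Big|\sum_MA_Me^{\ii M\theta}\Big|\le\sum_Me^{|M|}\,\E|A_M|\le\Big(\sum_Me^{-|M|}\Big)^{1/2}e^{1/2+\lambda}\le3e^\lambda .
\end{equation}

\emph{Step 2: the channel.} Pad the input and output to exactly $S$ qubits. For Pauli strings $\sigma,\sigma'$, let $A_{\sigma'\sigma}(\theta)=\tr[\sigma'\,\Phi(\theta)(2^{-S}\sigma)]$. The matrix $2^{-S}\sigma$ is a real combination of states whose coefficients have absolute sum $1$. Hence Eq.~\eqref{eq:strip} holds for $A_{\sigma'\sigma}$. For every matrix $X$,
\begin{equation}
\Phi(\theta)(X)=\sum_{\sigma,\sigma'}\tr(\sigma X)\,A_{\sigma'\sigma}(\theta)\,2^{-S}\sigma' ,
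\end{equation}
so $\|\Phi(\theta)\|\le\sum_{\sigma,\sigma'}|A_{\sigma'\sigma}(\theta)|$, a sum of $16^S$ terms. Define $\Gamma(\zeta)=\ln\sup_{\theta\in\Sigma}\|\Phi(\theta)\|\ge0$. Jensen's inequality gives
\begin{equation}\label{eq:Gamma}
\E\,\Gamma\le\ln3+S\ln16+\lambda .
\end{equation}

\emph{Step 3: the derivative.} For real $\theta$, the map $\Phi(\theta)$ is a channel and has norm $1$. Hadamard's three-lines theorem, applied to each half of $\Sigma$, gives $\|\Phi(\theta)\|\le e^{\Gamma|\operatorname{Im}\theta|}$ on $\Sigma$. Cauchy's estimate on a circle of radius $1/(1+\Gamma)$ then gives $\|\Phi'(\theta)\|\le e(1+\Gamma)$ for every real $\theta$. Taking expectations and using Eq.~\eqref{eq:Gamma} finishes the proof.
\end{proof}

The norm in Lemma~\ref{lem:slow} lies inside the expectation. The bound therefore covers input states that depend on $\zeta$ and $\theta$ in an arbitrary way. It remains to show that the entropy does change along the curve.

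\begin{lemma}\label{lem:gap}
Let $n$ be sufficiently large and $0<\epsilon\le1/(3\ln^3n)$. There are real numbers $\theta_0<\theta_1$ with $\Delta=\theta_1-\theta_0\le\min\{16\epsilon q^2,\pi/q\}$ such that, with probability at least $1/2$ over $\zeta$,
\begin{equation}\label{eq:gap}
9\epsilon\le H(p_{e^{\ii\theta_1}\zeta})-H(p_{e^{\ii\theta_0}\zeta})\le11\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
We have $H(p_z)=\ln N+\frac1N\sum_jh(u_j)$, where $h(u)$ is the entropy of the pair $(\cos^2\frac u2,\sin^2\frac u2)$. From the Fourier series $\ln|\cot\frac u2|=2\sum_{l\ge1\text{ odd}}\frac{\cos lu}l$ we obtain
\begin{equation}
h'(u)=\sin u\,\ln\left|\cot\frac u2\right|=\sum_{l\ge2\text{ even}}\frac{2\sin lu}{l^2-1}.
\end{equation}
The coefficients sum to $1$, so $|h'|\le1$. Let $\bar h(\theta)=\frac1q\sum_{a=1}^qh(\theta+2\pi a/q)$. This average retains the frequencies divisible by $q$. Since $q$ is even,
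\begin{equation}
\bar h(\pi/q)-\bar h(0)=\sum_{a\ge1\text{ odd}}\frac4{aq(a^2q^2-1)}\ge\frac4{q^3}.
\end{equation}
For large $n$ we have $\epsilon q^3\le2/5$. Then the integer $R=\lfloor2/(5\epsilon q^3)\rfloor$ is at least $1$ and at least $1/(5\epsilon q^3)$. Consider the first points of $[0,\pi/q]$ at which $\bar h-\bar h(0)$ equals $0,10\epsilon,\dots,10R\epsilon$. Two consecutive ones, $\theta_0$ and $\theta_1$, are at distance $\Delta\le\pi/(qR)\le16\epsilon q^2$.

The difference in Eq.~\eqref{eq:gap} is an average of $N$ independent variables, each with mean $10\epsilon$ and absolute value at most $\Delta$. By Chebyshev's inequality, Eq.~\eqref{eq:gap} fails with probability at most $\Delta^2/(N\epsilon^2)\le256q^4/N$. This is at most $1/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace the output $\hat H$ of the algorithm by the four bits $\lfloor\hat H/\epsilon\rfloor\bmod16$. Let $\delta(\zeta)$ be the $\ell_1$ distance between the distributions of this output for the oracles at $e^{\ii\theta_0}\zeta$ and $e^{\ii\theta_1}\zeta$. If Eq.~\eqref{eq:gap} holds, correct estimates for the two oracles differ by between $7\epsilon$ and $13\epsilon$. They therefore give disjoint sets of residues, and $\delta(\zeta)\ge2(0.6-0.4)$. By Lemma~\ref{lem:gap},
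\begin{equation}
\E\,\delta\ge0.2 .
\end{equation}
By convexity, we may fix the random seed so that this inequality still holds.

First regard the whole algorithm as one $T$-query process with trivial input and four output qubits. Lemma~\ref{lem:slow} gives $0.2\le C\Delta(4+T^2/N)$. Since $\Delta\le\pi/q$, we have $4C\Delta\le0.1$ for large $n$, and so
\begin{equation}\label{eq:first}
\frac{T^2}N\ge\frac1{10C\Delta}.
\end{equation}

Next we show that
\begin{equation}\label{eq:second}
T\sqrt{\frac SN}\ge\frac1{50C\Delta}.
\end{equation}
If $T<\sqrt{NS}$, the left side is at least $T^2/N$, and Eq.~\eqref{eq:first} suffices. Otherwise, cut the algorithm into $W\le2T/\sqrt{NS}$ segments of at most $L=\lceil\sqrt{NS}\rceil$ queries each. Every segment is an $L$-query process on $S$ qubits, and $L^2/N\le4S$. Change $\theta_0$ to $\theta_1$ in one segment at a time. The other segments and the final measurement have norm $1$, so Lemma~\ref{lem:slow} and linearity of expectation give
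\begin{equation}
0.2\le\E\,\delta\le W\cdot5CS\Delta\le10C\Delta\,T\sqrt{S/N}.
\end{equation}
This proves Eq.~\eqref{eq:second}. Since $\Delta=\cO(\epsilon\ln^2n)$ and $N=\Theta(n)$, Eqs.~\eqref{eq:first} and \eqref{eq:second} imply Eq.~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with the largest power of two $k\le\min\{S/(C_0\Lambda^2),1/\epsilon,n\}$, where $C_0$ is the constant in its memory bound.

For the lower bound, the distributions $(\frac14,\frac34)$ and $(\frac14+4\epsilon,\frac34-4\epsilon)$ have entropies more than $2\epsilon$ apart when $\epsilon\le0.01$. They have oracles at distance $\cO(\epsilon)$ in operator norm, so $\Omega(1/\epsilon)$ queries are necessary. This gives the last term of Eq.~\eqref{eq:main} and settles the case $n<n_0$. If $n\ge n_0$ and $\epsilon\le1/(3\ln^3n)$, Theorem~\ref{thm:lower} gives the other two terms.

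If $\epsilon>1/(3\ln^3n)$, the rate in Eq.~\eqref{eq:main} is $\tO(\sqrt n)$. By Ref.~\cite{BKT}, there are constants $t,\epsilon_1>0$ with the following property. Given quantum query access to $f:[tn_1]\to[n_1]$, estimating the entropy of $f(y)$ for uniform $y$ within $\epsilon_1$ takes $\tilde\Omega(\sqrt{n_1})$ queries. Take $n_1=\Theta(n)$ with $\max\{n_1,tn_1\}\le n$. One query to $f$ prepares $(tn_1)^{-1/2}\sum_y\ket{f(y)}\ket y$, which has the form of Eq.~\eqref{eq:oracle}. Hence $\tilde\Omega(\sqrt n)$ queries are necessary, and we may take $\epsilon_0=\min\{0.01,\epsilon_1\}$.
\end{proof}

Lemma~\ref{lem:degree} distinguishes $z$ from $\bar z$. One may therefore ask whether the trade-off survives access to the complex conjugate or the transpose of the oracle, which is known to help for other problems~\cite{TWZ}. It does, at the price of a garbage register of $\cO(\ln(n/\epsilon))$ qubits.

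\begin{theorem}[Real oracles]\label{thm:real}
There is a constant $C_1$ such that the following holds for $n,\epsilon$ as in Theorem~\ref{thm:lower} and $d\ge C_1n^4/\epsilon^3$. Equation~\eqref{eq:lower} holds for every algorithm with $S$ qubits that succeeds with probability at least $2/3$ on all real symmetric oracles. In particular, it holds for algorithms that may also query $\overline{O_p}$ and $O_p^{\mathsf T}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined the query complexity of Shannon entropy estimation as a joint function of alphabet size, accuracy and memory, up to logarithmic factors. With $S$ qubits one saves a factor of about $\sqrt S$ over the rate $\sqrt n/\epsilon$, until the cost reaches the square root of the classical sample complexity. One consequence is that Heisenberg scaling $\tO(1/\epsilon)$, with no polynomial dependence on $n$, requires $\tilde\Omega(n)$ qubits. The proof of the lower bound restricts the memory only once every $\Theta(\sqrt{nS})$ queries, and the entropy enters it only through Lemma~\ref{lem:gap}.

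Several questions remain open.
\begin{itemize}
\item What are the exact logarithmic factors in Eq.~\eqref{eq:main}?
\item Our memory bound counts classical bits as well as qubits. What is the trade-off when classical storage is free?
\item Does the same lower bound hold when the distribution is given by quantum queries to a classical list? Our algorithm applies there, but our hard oracles are not of that form.
\item What is the corresponding trade-off for the von Neumann entropy, where no basis is available in which to define the cells?
\end{itemize}

\appendix

\section{Proofs of theorems and lemmas}

\subsection{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

First let $\kappa=k$. Each new symbol that comes from an $i$ with $c_i>0$ forms a cell by itself. There are at most $2m$ such cells. The symbols with $c_i=0$ form at most $m+1$ maximal intervals of $[n]$. Cut these into at most $m+1+k$ intervals of length at most $\lceil n/k\rceil\le2n/k$, and make each a cell. The total number of cells is at most $3m+2k=k\ell$, and we pad with empty cells.

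Consider two events. The first is that every interval of mass greater than $1/k$ contains a sample. It fails with probability at most $n^2e^{-m/k}$. The second is that $c_i\ge mp_i/2\ge kp_i$ whenever $p_i>1/k$. By the Chernoff bound, it fails with probability at most $ne^{-m/(8k)}$. These two probabilities sum to at most $0.01$. When both events hold, every cell has mass at most $1/k$.

For $\kappa<k$, merge the cells in groups of $k/\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:share}}\label{app:share}

(a) Take an ancilla $R_0$ of the same type as the registers $R_j$ and a label register of dimension $K$, both in the state $\ket0$. Apply $O_{p'}$ to $R_0$ and compute the cell of the symbol into the label register. This gives $\sum_j\ket{\chi_j}\ket j$. Controlled on $j$, swap $R_0$ with $R_j$. Finally, exchange the states $\ket\perp$ and $\ket0$ of $R_0$, and map the uniform superposition of labels to $\ket0$. This circuit makes one query and block-encodes
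\begin{equation}
\frac1{\sqrt K}\sum_{j=1}^K\big(\ket{\chi_j}\bra\perp\big)_{R_j}.
\end{equation}
Its Hermitian part is $\sum_jX_j/(2\sqrt K)$. The operators $X_j$ act on different registers. Hence Lemma~\ref{lem:qsvt}(b) with $\tau=\sqrt{K\kappa}\le K$ implements $\bigotimes_jU_j$ within $\eta$, using $\cO(K+\ln(1/\eta))$ queries.

The controls need no further queries. If $b_j=-1$, flip the sign of $\ket\perp$ in $R_j$ before and after, which replaces $X_j$ by $-X_j$. If $b_j=0$, swap $R_j$ before and after with a spare register in the state $\ket\star$, which $U_j$ fixes.

(b) We take the logarithm of $U_j$ as in Corollary 71 of Ref.~\cite{GSLW}. A constant number of rounds block-encodes $(U_j-U_j^\dagger)/2\ii=\sin(\sqrt\kappa X_j/2)$. The mass bound gives $\|\sqrt\kappa X_j/2\|\le1/2$. By Lemmas~\ref{lem:qsvt}(a) and \ref{lem:poly}(b), $\cO(\ln(1/\eta))$ rounds block-encode an operator within $\eta$ of $\sqrt\kappa X_j/\pi=\sqrt\gamma X_j$. Apply this block-encoding to $\ket\perp$, and recall that $X_j\ket\perp=\ket{\chi_j}$. If the ancillas are zero and $R_j$ holds a symbol of $\cC_j$, copy that symbol into a new register. Otherwise write the dummy symbol there.

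The non-dummy part of the resulting state is within $\eta$ of a vector $\sum_{i\in\cC_j}\sqrt{\gamma p'_i}\ket i\ket{\phi_i}$ with unit vectors $\ket{\phi_i}$. This vector has norm at most $1/\pi$. Replacing the non-dummy part by it and rescaling the dummy part therefore moves the state by $\cO(\eta)$. Define $O_j$ as the circuit followed by the rotation that makes this move. Then $O_j$ is an exact oracle for $p^{(j)}$, and it is within $\cO(\eta)$ of the circuit in operator norm. The same holds for the inverses and the controlled versions.

All processors follow the same schedule of rounds, and each holds a constant number of registers of $\cO(\Lambda)$ qubits. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

The unitary $V_j$ block-encodes the $1\times1$ Hermitian matrix $\mu_j$. By Lemma~\ref{lem:qsvt}(b), processor $j$ can multiply its all-zero state by $e^{\ii\tau\mu_j}$, within error $\eta$, in $\cO(D(\tau+\ln(1/\eta)))$ rounds. Fan out one control qubit to all processors with CNOT gates, run these circuits simultaneously under that control, and undo the fan-out. Within error $K\eta$, this applies $\mathrm{diag}(1,e^{\ii\tau\sum_j\mu_j})$ to the control qubit.

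Now apply Lemma~\ref{lem:estimation}(b) to $\varphi=\frac1K\sum_j\mu_j\in[-1,1]$ with accuracy $\xi/K$. It calls for $\cO(\ln(2K/\xi))$ values $\tau=2^a/K$, whose sum is $\cO(1/\xi)$. Take $\eta$ to be a small constant times $\xi/K^2$. The implementation errors then lower the success probability from $8/\pi^2$ to no less than $3/4$, and the number of rounds is as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

For $0<x\le1$, Frullani's formula reads
\begin{equation}
-\ln x=\int_0^\infty\frac{e^{-tx}-e^{-t}}t\,dt ,
\end{equation}
and the integrand lies in $[0,1]$. The range $[s_0,s_1]$ contributes $\sum_s(g_s(x)-g_s(1))$. The range below $s_0$ contributes at most $s_0$. The range above $s_1$ contributes at most $s_1^{-1}\int_0^\infty e^{-tx}dt=1/(s_1x)$. Set $x=p'_i$, multiply by $p'_i$, and sum over the support of $p'$. The total error is at most $s_0+n'/s_1\le\epsilon/4$. \qed

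\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition on the event of Lemma~\ref{lem:cells}. Let $\eta$ be a sufficiently small inverse polynomial in $n/\epsilon$. We first treat the oracles $O_j$ as exactly available.

\emph{The unitaries $V_j$.} Fix a scale $s$. Apply Lemma~\ref{lem:poly}(a) with $\beta=t/\gamma$ and error $\eta/(1+s/\gamma)$, and integrate over $t\in[s,2s]$ against $dt/t$. If $s>n$, also multiply by $sy^2/\gamma$. This gives an even polynomial $P$ of degree $\tO(1+\sqrt{s/\kappa})$ with
\begin{equation}
|P(y)-G(y^2/\gamma)|\le\eta\qquad(-1\le y\le1).
\end{equation}
In particular, $|P|\le\ln2+\eta<1$ on $[-1,1]$.

We use the encoding of Ref.~\cite{GL}. On an index register and a fresh register for $O_j$, let
\begin{equation}
\Pi=I\otimes\ket0\bra0,\qquad\widetilde\Pi=\sum_i\ket i\bra i\otimes\big(\ket i\bra i\otimes I\big),\qquad A=\widetilde\Pi(I\otimes O_j)\Pi .
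\end{equation}
Then $A^\dagger A=\sum_ip^{(j)}_i\ket i\bra i\otimes\ket0\bra0$. So Lemma~\ref{lem:qsvt}(a) block-encodes the diagonal operator $\sum_iP\big((p^{(j)}_i)^{1/2}\big)\ket i\bra i$ on the index register.

Processor $j$ can prepare a state whose index register holds each $i\in\cC_j$ with probability $w_i$, and the dummy symbol otherwise. For $s\le n$, it applies $O_j$ once. For $s>n$, the weights are known and $|\cC_j|\le u$, so no oracle is needed. Let $V_j$ prepare this state, apply the block-encoding, flip a flag qubit if the index is the dummy symbol, and undo the preparation. Then
\begin{equation}
\mu_j=\bra0V_j\ket0=\sum_{i\in\cC_j}w_i\,P\big(\sqrt{\gamma p'_i}\big)
\end{equation}
is real. By Eq.~\eqref{eq:weights}, $|\sum_j\mu_j-a_sF_s|\le K\eta$. Since $a_s\ge1/\pi^2$, we can choose $\eta$ so that this is at most $a_s\epsilon/(4J)$.

\emph{Correctness.} Take medians so that Step 2 fails with probability at most $0.01$ and each scale fails with probability at most $0.01/J$. If nothing fails, then $|\hat F_s-F_s|\le\epsilon/(2J)$ for every $s$. By Eq.~\eqref{eq:split} and Lemma~\ref{lem:scales}, the total error is at most $\epsilon/2+\epsilon/4+\epsilon/4=\epsilon$.

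Now replace the oracles $O_j$ and the rounds by their implementations from Theorem~\ref{thm:share}. There are $\mathrm{poly}(n/\epsilon,\ln(1/\eta))$ such operations, each with error $\cO(\eta)$. For small enough $\eta$, the success probability changes by at most $0.01$. Including the failure of Lemma~\ref{lem:cells}, it remains above $2/3$.

\emph{Queries.} Steps 1 and 2 cost $\tO(k+1/\epsilon)$ queries. In Step 3, a round costs $\tO(\kappa)$ queries, and a use of the $V_j$ costs $\tO(1+\sqrt{s/\kappa})$ rounds. By Lemma~\ref{lem:sum}, scale $s$ costs
\begin{equation}
\tO\left(\big(\kappa+\sqrt{s\kappa}\big)\Big(1+\frac1{a_s\epsilon}\Big)\right)
\end{equation}
queries. If $s\le n$, then $\kappa=k\le n$ and $a_s=k/\pi^2$, so the cost is $\tO\big(\sqrt{nk}+\frac1\epsilon\sqrt{n/k}\big)$. If $s>n$, then $\kappa\le s$, $\;a_s\ge s\kappa/(2n)$, and
\begin{equation}
kn\le s\kappa\le2\max\{s,kn\}=\tO(n/\epsilon).
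\end{equation}
The cost in this case is
\begin{equation}
\tO\left(\sqrt{s\kappa}+\frac n{\epsilon\sqrt{s\kappa}}\right)=\tO\left(\sqrt{\frac n\epsilon}+\frac1\epsilon\sqrt{\frac nk}\right).
\end{equation}
Since $k\le\min\{n,1/\epsilon\}$, each of $k$, $1/\epsilon$, $\sqrt{nk}$ and $\sqrt{n/\epsilon}$ is at most $\frac1\epsilon\sqrt{n/k}$. Summing over the $J=\cO(\Lambda)$ scales gives the stated bound.

\emph{Memory.} The samples occupy $\cO(m\ln n)=\cO(k\Lambda^2)$ bits. There are $\cO(k\Lambda)$ processors of $\cO(\Lambda)$ qubits each, and they are reset between runs. The registers for phase estimation, the medians and the running sum occupy $\cO(\Lambda^2)$ qubits. The polynomials depend only on $n$, $\epsilon$, $k$ and $s$, so they are part of the circuit. \qed

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

We may assume that $T\le n/\epsilon$, since otherwise Eq.~\eqref{eq:lower} holds. Let $D=\lfloor d/n\rfloor$. Fix a distribution $p$ on the $2N$ symbols of Definition~\ref{def:hard}. Let $y=(i,a)$ range over the pairs of such a symbol and an element $a\in[D]$. Put $\ket y=\ket i\ket{i,a}$ and $\alpha_y=\sqrt{p_i/D}\le D^{-1/2}$. For a vector $x$ of phases, consider the reflection that exchanges $\ket0$ and $\sum_y\alpha_yx_y\ket y$. When every $x_y$ is a sign, this oracle is real and symmetric. We show that the algorithm behaves almost identically for uniformly random signs and for uniformly random phases.

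Dilate the algorithm and regard its state as an $L^2$ function of $x$. Let $\iota$ map a function of signs to its multilinear extension on the torus. This map is an isometry, and it commutes with every operator that does not depend on $x$. In both models a query is $Q=I-BB^\dagger$, as in Eq.~\eqref{eq:query}. Let $F=\sum_\nu F_\nu x^\nu$ be multilinear of degree at most $r$. Then
\begin{align}
(B\iota-\iota B)F&=-\sum_y\alpha_y\sum_{\nu:\,\nu_y=1}\big(\ket y\otimes\Pi\big)F_\nu\,(x_y-x_y^{-1})\,x^\nu,\\
(B^\dagger\iota-\iota B^\dagger)F&=-\sum_y\alpha_y\sum_{\nu:\,\nu_y=0}\big(\bra y\otimes\Pi\big)F_\nu\,(x_y^{-1}-x_y)\,x^\nu .
\end{align}
In the first line all terms are orthogonal, and each $\nu$ occurs for at most $r$ values of $y$. In the second line each monomial arises from at most $r+1$ pairs $(y,\nu)$, so we can apply Cauchy--Schwarz to its coefficient. In both cases the squared norm is at most $2(r+1)\|F\|^2/D$.

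Since $\|B\|\le\sqrt2$, it follows that $\|(Q\iota-\iota Q)F\|=\cO\big(\sqrt{(r+1)/D}\big)\|F\|$. In the sign model the degree never exceeds $2T$. Summing over the queries, the final state in the phase model is within $\cO(T^{3/2}/\sqrt D)$ of the image under $\iota$ of the final state in the sign model. This is at most $0.01$ if $C_1$ is large enough. So for every $p$, the algorithm succeeds with probability at least $0.6$ on average over random phases.

Finally, in Definition~\ref{def:hard} give symbol $i$ the garbage state $D^{-1/2}\sum_ax_{(i,a)}\ket{i,a}$ with uniformly random phases. For each $z$, these phases absorb those of the amplitudes $(1\pm z_j)/2$. Thus $O_z$ is distributed as the random-phase oracle for $p_z$, and the algorithm succeeds on it with probability at least $0.6$. Treat $x$ as part of the random seed. For each fixed $x$ the garbage states are orthonormal, so the proof of Theorem~\ref{thm:lower} applies without change. \qed

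\end{document}
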